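\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\val}{val}

\title{\bf The Number of Facets of the Hamiltonian Circuit Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hamiltonian circuit polytope $H_n$ is spanned by the successor vectors of the hamiltonian circuits on vertices $1,\ldots,n$. Gen\c{c}-Kaya and Hooker arranged some of its facets in a hierarchy and found one, two and five families on levels 0, 1 and 2. We show that level $d$ contains $d^{(2+o(1))d}$ families of the same form, and that $H_n$ has $n^{(2+o(1))n}$ facets, roughly the square of its number of vertices. No larger exponent is compatible with the volume of the polytope. The lower bound on the number of facets holds for every numerical domain. Together with a recent bound for stable set polytopes, our tools also show that the linear and semidefinite extension complexities of $H_n$ are $2^{\Theta(n)}$. Finally, we disprove the conjecture that the known facet criterion for inequalities with at most $n-4$ variables extends to all denser inequalities.
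\end{abstract}

\section{Introduction}

A vector $x=(x_1,\ldots,x_n)$ with entries in $[n]=\{1,\ldots,n\}$ is a {\em circuit} if the arcs $i\rightarrow x_i$ form a single cycle through all $n$ vertices. Circuits are the solutions of the circuit constraint of constraint programming, and their convex hull is the {\em hamiltonian circuit polytope} $H_n$. One obtains it from the permutohedron by keeping $(n-1)!$ of the $n!$ vertices.

Gen\c{c}-Kaya and Hooker \cite{GH} began the study of its facets. Their main result is a hierarchy of facet-defining inequalities, grouped into families. A family on level $d$ fixes the coefficients of $d$ consecutive variables and one common coefficient for the remaining terms, whose number may vary. A typical family on level 2 is
\begin{equation}
2x_{m-1}+x_m+4\sum_{j\in R}x_j\geq m(2m-3)+5 \label{eq:example}
\end{equation}
where $R$ consists of $m-2$ indices larger than $m$. They list one, two and five families on levels 0, 1 and 2, separate each family in polynomial time, and observe that the method can in principle be continued. All told, they describe $2^{O(n)}$ facets of $H_n$. The permutohedron has $2^n-2$.

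Our purpose is to determine how much remains. We prove that level $d$ contains $d^{(2+o(1))d}$ families and that $H_n$ has $n^{(2+o(1))n}$ facets. The upper bounds come from a standard volume estimate, which uses only the fact that the vertices are integer points in a box. The work lies in showing that circuits attain them.

The exponent 2 has the following interpretation. To specify an inequality one may first say how its coefficients are ordered, and then give the gaps between successive coefficients. We find $n^{(1-o(1))n}$ orderings, and for each of them $n^{(1-o(1))n}$ choices of gaps that yield a facet. The difficulty is to obtain both factors at once. An ordering built from fixed gadgets can be made to carry many facets, but there are too few such orderings. We need a construction that continues to work when almost all of it is rewired arbitrarily.

We proceed as follows. After reviewing earlier work and proving the upper bound, we develop two tools. The first lifts facets of a polytope of spanning trees to families in the hierarchy. The second realizes a general class of selection problems as faces of these polytopes, and adds side conditions with almost no loss of facets. We apply the tools to a layered network and obtain the main result. We then deduce lower bounds for extended formulations, and close with an example showing that the facet criterion of \cite{GH} fails for inequalities with $n-3$ or $n-2$ variables.

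\section{Product Matrices and Facet Counts}

Minimizing $\sum_i a_ix_i$ over circuits is a traveling salesman problem whose distances $a_i\cdot j$ form a {\em product matrix}. Sarvanov \cite{Sar} showed that the problem is NP-hard for product matrices. The usual approach, which goes back to Gilmore and Gomory \cite{GG}, solves the assignment problem and then patches its subtours together along a spanning tree. Accounts of this theory appear in \cite{BDDVW,GLS}. We take from it the patching graph and the role of trees without consecutive edges, and Lemma~\ref{le:face} is a polyhedral version of those ideas. Hardness alone, however, says little about the number of facets.

Large numbers of facets have been studied mainly for 0--1 polytopes. A volume argument of B\'ar\'any gives a factorial upper bound \cite{Zie}, and B\'ar\'any and P\'or \cite{BP} proved a superexponential lower bound for random polytopes. Recently Castillo and Ferroni \cite{CF} constructed 0--1 polytopes of dimension $n$ with $(n-O(\log n))!$ facets. They use the inequalities
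\begin{equation}
\sum_{j\in S}\sigma(j)\geq\binom{|S|+1}{2} \label{eq:CF}
\end{equation}
for permutations $\sigma$, and store the right-hand side redundantly in a few extra coordinates. We use this device in Lemma~\ref{le:many}. It accounts for one of our two factors. The vertices in \cite{CF} are chosen to suit the argument, whereas ours are prescribed.

For the traveling salesman polytope in 0--1 arc variables, Billera and Sarangarajan \cite{BS} showed that every 0--1 polytope occurs as a face. Since $H_n$ is a projection of that polytope from about $n^2$ dimensions to $n-1$, it does not automatically inherit such faces, or lower bounds on extended formulations. The permutohedron, which is the analogous projection of the assignment polytope, has an extended formulation of size $O(n\log n)$ \cite{Goe}. We know of no earlier superexponential lower bound on the number of facets of $H_n$.

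\section{Domains and Families}

Following \cite{GH}, we allow a general {\em domain} $v=(v_1,\ldots,v_n)$ with $0\leq v_1<\cdots<v_n$. The equation $x_i=v_j$ then stands for the arc $i\rightarrow j$, and the resulting polytope is $H_n(v)$. The {\em standard} domain $v_j=j$ gives $H_n$. For $J\subsetneq[n]$, a {\em $J$-circuit} assigns distinct domain values to the variables $x_j$, $j\in J$, without creating a cycle. We need three facts from \cite[Theorem~1, Lemma~3, Corollary~6]{GH}.

\begin{theorem}[Gen\c{c}-Kaya and Hooker]\label{th:GH}
Let $n\geq4$.
\begin{enumerate}
\item[(a)] $H_n(v)$ has dimension $n-1$, with affine hull $\sum_j x_j=\sum_j v_j$.
\item[(b)] Every $J$-circuit extends to a circuit.
\item[(c)] Let $\sum_{j\in J}a_jx_j\geq\beta$ be valid for $H_n(v)$, with all $a_j\neq0$ and $1\leq|J|\leq n-4$. If it is tight at $|J|$ affinely independent $J$-circuits, it defines a facet.
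\end{enumerate}
\end{theorem}

A {\em family on level $d$} is a positive vector $(a_0,\ldots,a_d)$, up to scaling, with the following property. For each $m\geq d+2$ there is a number $\beta_m$ such that
\begin{equation}
\sum_{i=1}^d a_ix_{m-d+i}+a_0\sum_{j\in R}x_j\geq\beta_m \label{eq:family}
\end{equation}
defines a facet of $H_n$ whenever $n\geq m+4$, $R\subseteq\{m+1,\ldots,n\}$ and $|R|=m-d$. All the families in the hierarchy of \cite{GH} have this form. We write $\phi(d)$ for the number of families on level $d$, and $F(P)$ for the number of facets of a polytope $P$.

\begin{theorem}\label{th:upper}
For $n\geq4$ we have $F(H_n)\leq n!\,(n-1)^{n-1}$. Moreover, $\phi(d)\leq F(H_{d+6})$.
\end{theorem}

\begin{proof}
Dropping $x_n$ maps $H_n$ isomorphically onto a full-dimensional lattice polytope in $[1,n]^{n-1}$. Triangulate it without new vertices. Each simplex has volume at least $1/(n-1)!$, so there are at most $(n-1)!\,(n-1)^{n-1}$ simplices. Each simplex has $n$ facets, and every facet of the polytope contains a facet of some simplex. This proves the first bound.

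For the second, fix $m=d+2$, $n=d+6$ and a set $R$ in (\ref{eq:family}). Two inequalities for the same facet differ by scaling and by a multiple of the equation in Theorem~\ref{th:GH}(a). The multiple is zero when neither inequality contains $x_1$. Distinct families therefore give distinct facets.
\end{proof}

\section{Facets from Spanning Trees}\label{se:trees}

We begin by isolating the inequalities (\ref{eq:family}) whose coefficients occur in a given order. Throughout this section, $d\geq1$, $r\geq2$, $m=r+d$ and $n\geq m+4$. We fix a set $R\subseteq\{m+1,\ldots,n\}$ of size $r$, and put $K=\{r+1,\ldots,m\}$ and $J=K\cup R$. The order is specified by a permutation $q$ of $[d]$. For $k=0,\ldots,d$ define
\[
s_k(x)=\frac{1}{v_{r+k+1}-v_{r+k}}\left(\sum_{j\in R}x_j+\sum_{i=1}^kx_{r+q(i)}-\sum_{i=1}^{r+k}v_i\right)
\]
These are scaled slacks of $d+1$ nested facets of the permutohedron. Let $s=(s_0,\ldots,s_d)$ and
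\[
Q=s(H_n(v))+\mathbb{R}^{d+1}_+
\]

Let $\tau$ be a permutation of $\{0,\ldots,d+1\}$. An assignment to the variables in $J$ has {\em pattern} $\tau$ if $x_{r+q(k)}=v_{r+\tau(k)}$ for $k\in[d]$, and the variables in $R$ take the values $v_1,\ldots,v_{r-1},v_{r+\tau(0)}$ in some order. At such an assignment $s_k$ has the value
\begin{equation}
s_k(\tau)=\frac{1}{v_{r+k+1}-v_{r+k}}\sum_{i=0}^k\left(v_{r+\tau(i)}-v_{r+i}\right) \label{eq:stau}
\end{equation}
We call $\tau$ {\em admissible} if no nonempty $A\subseteq[d]$ satisfies $\tau(A)=q(A)$. This says precisely that the assignment has no cycle inside $K$.

\begin{lemma}\label{le:patterns}
Every admissible $\tau$ is the pattern of a $J$-circuit, and
\[
Q=\conv\{s(\tau)\mid\tau\mbox{ admissible}\}+\mathbb{R}^{d+1}_+
\]
In particular, for the standard domain $Q$ depends only on $q$.
\end{lemma}

\begin{proof}
In an assignment with pattern $\tau$, the only vertex of $R$ that can have a predecessor is $m+1$. If $m+1\in R$, we give $x_{m+1}$ the value $v_1$. Since $1\notin J$, no cycle then meets $R$, and so the assignment is a $J$-circuit when $\tau$ is admissible. By Theorem~\ref{th:GH}(b), this also proves the inclusion $\supseteq$.

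Now let $\bar x$ be a circuit. Consider the assignments $x$ of distinct domain values to the variables in $J$ that have no cycle inside $K$ and satisfy $s(x)\leq s(\bar x)$. Choose one that minimizes $\sum_ks_k(x)$. It suffices to show that $x$ has a pattern. Observe that, for $p\in K$, at most one of the values not held by variables in $K$ would close a cycle inside $K$ if given to $x_p$. That value belongs to the first vertex of the maximal path in $K$ ending at $p$.

If some variable exceeds $v_{m+1}$, then at least two of $v_1,\ldots,v_{m+1}$ are unused, and one of them can be given to this variable. This lowers $s_d$ and raises no $s_k$, a contradiction.

Suppose next that a value $v_t$ with $t\leq r-1$ is not held in $R$. At least two variables in $R$ then exceed $v_t$. If $v_t$ is unused, give it to one of them. If $v_t$ is held by $x_p$ with $p\in K$, the observation allows us to exchange the value of $x_p$ with that of one of them. Either change lowers $s_0$ and raises no $s_k$, again a contradiction. Thus all values are at most $v_{m+1}$, and $v_1,\ldots,v_{r-1}$ are held in $R$, as required.
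\end{proof}

Extend $q$ to $\{0,\ldots,d+1\}$ by letting it exchange $0$ and $d+1$. The {\em patching graph} $\Gamma_q$ is the multigraph that has a vertex for each cycle of the extended permutation, and edges $0,\ldots,d$. Edge $k$ joins the cycles containing $k$ and $k+1$. A set of edges is {\em scattered} if it contains no two consecutive edges $k,k+1$. Let $P_q\subseteq\mathbb{R}^{d+1}$ be the convex hull of the incidence vectors of the scattered spanning trees.

For example, take the standard domain, $d=2$, and $q$ the identity. Then $\Gamma_q$ is a triangle, whose only scattered spanning tree has incidence vector $(1,0,1)$. Inequality (\ref{eq:example}) becomes $2s_0+s_1+s_2\geq3$, regardless of $m$, and is tight at this vector.

Multiplication by a transposition merges the cycles containing its two elements, if these cycles are different. This yields the basic fact about patching:
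\begin{quote}
$(*)$ If $\tau$ is the product, in any order, of the transpositions $(k\;\;k{+}1)$ over the edges $k$ of a spanning tree, then $\tau q^{-1}$ is a single cycle.
\end{quote}
Such a $\tau$ is admissible, since $\tau(A)=q(A)$ would make $q(A)$ invariant under $\tau q^{-1}$. For a scattered set $T$ the transpositions are disjoint, and we denote their product by $\tau_T$. By (\ref{eq:stau}), $s(\tau_T)$ is the incidence vector of $T$.

\begin{lemma}\label{le:face}
If $\Gamma_q$ has $c+1$ vertices, then $\sum_ks_k\geq c$ is valid for $Q$ and defines the face $P_q$.
\end{lemma}

\begin{proof}
Let $\tau$ be admissible. The number $s_k(\tau)$ is 0 if $\tau$ maps $\{0,\ldots,k\}$ onto itself. It is 1 if the image is $\{0,\ldots,k-1,k+1\}$, and it exceeds 1 otherwise. These images are nested, so $s_k(\tau)$ and $s_{k+1}(\tau)$ cannot both equal 1.

We claim that the edges $k$ with $s_k(\tau)>0$ connect $\Gamma_q$. If not, take a component that does not contain the cycle $\{0,d+1\}$, and let $A\subseteq[d]$ be the union of its cycles. Cut the sequence $0,\ldots,d+1$ after every $k$ with $s_k(\tau)=0$. Each resulting interval is invariant under $\tau$, and lies either inside or outside $A$. Hence $\tau(A)=A=q(A)$, contrary to admissibility.

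It follows that $\sum_ks_k(\tau)\geq c$, and that equality forces $s(\tau)$ to be the incidence vector of a scattered spanning tree. Conversely, each such tree $T$ arises from the admissible permutation $\tau_T$.
\end{proof}

We say that $q$ is {\em good} if $\Gamma_q$ has no loops and has a scattered hamiltonian cycle. For an edge set $Z$, let $\rk Z$ be the size of a largest forest in $Z$. A facet of $P_q$ is a {\em rank facet} if it is defined by $\sum_{k\in Z}s_k\leq\rk Z$ for some $Z$. There are at most $2^{d+1}$ rank facets. The next theorem lifts all the others.

\begin{theorem}\label{th:lift}
Let $q$ be good, and let $G$ be a facet of $P_q$ that is not a rank facet. Then $G=P_q\cap\Phi$, where $\Phi$ is a facet of $Q$ defined by an inequality $\alpha s\geq\beta$ with all $\alpha_k>0$. For every such $\Phi$, the inequality $\alpha s(x)\geq\beta$ defines a facet of $H_n(v)$.
\end{theorem}

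\begin{proof}
By Lemma~\ref{le:face}, $G$ is a face of $Q$. Some facet $\Phi$ of $Q$ therefore contains $G$ but not $P_q$, and then $P_q\cap\Phi=G$. Its inequality $\alpha s\geq\beta$ has $\alpha\geq0$. Suppose that $Z=\{k\mid\alpha_k=0\}$ is nonempty.

Let $T$ be a scattered spanning tree in $G$, let $k\in Z\setminus T$, and let $e$ lie on the path in $T$ between the ends of $k$. By $(*)$, the permutation $\tau=\tau_{T-e}\circ(k\;\;k{+}1)$ is admissible. For $i\neq k$ the transposition preserves $\{0,\ldots,i\}$, so that $s_i(\tau)=s_i(\tau_{T-e})$. Hence $\alpha s(\tau)=\beta-\alpha_e$, which implies $e\in Z$. We conclude that $T\cap Z$ connects the ends of every edge of $Z$; that is, $|T\cap Z|=\rk Z$.

Thus $G$ lies in the face of $P_q$ defined by the rank inequality for $Z$. Since $G$ is not a rank facet, this face is all of $P_q$. Let $C$ be a scattered hamiltonian cycle, and take any $k\in Z$. The ends of $k$ divide $C$ into two paths. Deleting an edge from one path leaves a scattered spanning tree, and so the other path lies in $Z$. Hence $C\subseteq Z$. Then $Z$ has full rank, and every scattered spanning tree lies in $Z$. This makes $\alpha s$ constant on $P_q$, contrary to $P_q\cap\Phi=G$. Therefore all $\alpha_k>0$.

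It remains to apply Theorem~\ref{th:GH}(c). Since $\alpha>0$, the $d$-dimensional face $\Phi$ is the convex hull of points $s(\tau)$ with $\tau$ admissible. Each of these is the image of a tight $J$-circuit. Now fix a tree $T$ in $G$. We claim that {\em every} assignment with pattern $\tau_T$ is a $J$-circuit. A cycle in such an assignment would have to lie in $K\cup\{m+1\}$ and pass through $m+1$, with $x_{m+1}=v_{r+\tau_T(0)}$. Subtracting $r$ from its vertices, and recalling that $q(0)=d+1$, we would obtain a cycle of $\tau_Tq^{-1}$ that misses 0. This contradicts $(*)$.

The assignments with pattern $\tau_T$ permute $r$ distinct values freely, so they span an affine space of dimension $r-1$, on which $s$ is constant. The tight $J$-circuits therefore span dimension at least $d+r-1=|J|-1$, as required.
\end{proof}

\begin{corollary}\label{co:count}
For every domain $v$, both $F(H_{d+6}(v))$ and $\phi(d)$ are at least
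\[
\sum_{q}\left(F(P_q)-2^{d+1}\right)
\]
where $q$ ranges over any set of good permutations of $[d]$.
\end{corollary}

\begin{proof}
The inequality in Theorem~\ref{th:lift} has the form (\ref{eq:family}), with
\[
a_0>a_{q(1)}>\cdots>a_{q(d)}>0
\]
The successive gaps in this sequence are $\alpha_k/(v_{r+k+1}-v_{r+k})$. The coefficients therefore determine $q$ and $\alpha$, and hence $G$. Taking $r=2$ and $n=d+6$, we find as in Theorem~\ref{th:upper} that distinct pairs $(q,G)$ give distinct facets. For the standard domain, Lemma~\ref{le:patterns} lets us use the same $\Phi$ for all $r$, $n$ and $R$, so each pair gives a family.
\end{proof}

\section{Selection Systems}

We next introduce a convenient language for faces of $P_q$. A {\em selection system} consists of Boolean variables and a finite set of {\em items}. The items are partitioned into two or more linearly ordered {\em groups}. They are also partitioned into {\em chains}, where a chain is a sequence of items whose groups strictly increase. A chain may carry a {\em guard}, which is a variable or its negation.

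A {\em solution} assigns truth values to the variables and chooses exactly one item from each group, subject to two rules. Consecutive items of a chain may not both be chosen, and the first item of a guarded chain may be chosen only if the guard is true. We regard solutions as 0--1 vectors indexed by the variables and items, and call their convex hull the {\em polytope} of the system. The {\em overhead} is the total number of variables, groups and chains.

It is essential below that each item costs only one position.

\begin{lemma}\label{le:realize}
Suppose a selection system has $e$ items and overhead $w$, and let $d\geq e+20w$. Then its polytope is affinely isomorphic to a face of $P_q$ for some good permutation $q$ of $[d]$. Each item receives a position in $[d]$ that depends only on the variables, chains and guards. Two items share a group if and only if their positions lie on the same cycle of $q$.
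\end{lemma}

\begin{proof}
We first remove the variables, using a cycle of implications as in \cite{Tov}. Replace a variable $X$ that occurs in $g$ guards with groups $\{X_i^+,X_i^-\}$ for $i=1,\ldots,2g+2$. Put the odd-numbered groups before the even-numbered ones, and all of them before the original groups. For each $i$ modulo $2g+2$, form a chain from $X_i^+$ and $X_{i+1}^-$, with the odd-numbered item first. Choosing $X_i^+$ forces $X_{i+1}^+$, so all these groups choose the same sign, which we read as the value of $X$. If the $h$th of the $g$ guards is $X$, append the chain it guards to the chain ending in $X_{2h}^-$. If it is $\neg X$, use $X_{2h}^+$ instead. The new system has an isomorphic polytope, at most $e+4w$ items, at most $3w$ groups, and at most $3w$ chains.

Number its groups $1,\ldots,p$ in order. We form a word in the letters $0,1,\ldots,p,\infty$ from the following parts:
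\begin{enumerate}
\item the letter $\infty$;
\item for each chain, the letter 0 followed by the groups of its items;
\item padding, made up of blocks $01$ and $012$;
\item the letter 0, followed by the triples $i,\,i-1,\,i$ for $i=1,\ldots,p$;
\item the letter $\infty$.
\end{enumerate}
Without padding the length is at most $e+16w+3\leq d$. Padding of any length at least 2 is available, so we can make the length exactly $d+2$. Number the positions $0,\ldots,d+1$, and choose $q$ so that the positions of each letter form one cycle. The position of an item is its place in part 2.

The vertices of $\Gamma_q$ are now the letters, and its edges are the pairs of adjacent positions. There are no loops. Part 4 contains three consecutive edges between $i-1$ and $i$ for each $i$. The middle ones, together with edges 0 and $d$, form a scattered hamiltonian cycle. Thus $q$ is good.

Associate with each item the edge that enters its position. This edge joins the group of the item to a smaller letter. Two item edges are consecutive exactly when the items are consecutive in a chain, and none is consecutive to edge $d$. Consider the face of $P_q$ on which only item edges and edge $d$ are used, and on which the letters $0,\ldots,i$ induce exactly $i$ tree edges for each $i\leq p$. Its trees consist of edge $d$ and one item edge from each group. Conversely, any such set is a spanning tree, and it is scattered exactly when the items form a solution.
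\end{proof}

We shall want to restrict the variables of a system by a Boolean formula. This calls for auxiliary variables, which in general can reduce the number of facets enormously. We avoid the loss by installing two copies of the formula and requiring only one of them to hold. The {\em length} of a formula in conjunctive normal form (CNF) is its number of occurrences of literals.

\begin{lemma}\label{le:aux}
Consider a selection system with variables $X=(X_1,\ldots,X_p)$ and a CNF formula $\Psi(X,U)$ of length $\ell$. Let $Y$ be the set of solutions in which $\Psi(X,U)$ holds for some $U$. By adding $O(\ell)$ variables, items, groups and chains, which depend only on $\Psi$, one obtains a system whose polytope has at least $F(\conv Y)-2p$ facets.
\end{lemma}

\begin{proof}
Add the variables $U$, a copy $U'$ of them, and a variable $b$. For every clause $C$ of $\Psi$ form a {\em first} clause $b\vee C(X,U)$ and a {\em second} clause $\neg b\vee C(X,U')$. Represent each new clause by a group with one item per literal. Each such item is a chain by itself, guarded by its literal. The item for $b$ or $\neg b$ is the {\em default} of its group. The polytope $P'$ of the enlarged system projects onto $\conv Y$.

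Let $G$ be a facet of $\conv Y$ that is not defined by any of the $2p$ inequalities $0\leq X_i\leq1$. Then a literal in $X$ that is true at some point of $Y$ is true at some point of $Y\cap G$. It suffices to show that the preimage $G'$ of $G$ is a facet of $P'$. Let $f\geq0$ define a facet of $P'$ containing $G'$, where $f$ is affine. Using the equations of $P'$, we may assume that $f$ has coefficient zero on the defaults, and on all items that are never chosen.

Over any point of $Y\cap G$ there are solutions of the following kind: $b$ is true, $U'$ satisfies $\Psi(X,U')$, all first clauses choose their defaults, and $U$ is arbitrary. Since $f$ vanishes at all of them, it has coefficient zero on $U$. Now take a nondefault item of a first clause that is chosen in some solution. Its literal can be made true in a solution of the above kind, through the choice of either $U$ or the point of $Y\cap G$. Switching from the default to this item stays in $G'$, so the item has coefficient zero. By symmetry, the same holds for $U'$ and the items of the second clauses. Finally, both values of $b$ occur over each point of $Y\cap G$, so $b$ has coefficient zero.

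Thus $f$ is a function of the projection. It is nonnegative on $\conv Y$ and vanishes on $G$, but not on all of $\conv Y$. It therefore defines $G$ in $\conv Y$, and $G'$ in $P'$.
\end{proof}

\section{A Network with Many Facets}\label{se:network}

We now construct many systems, each having many facets and an overhead that is small compared with its number of items. Small overhead calls for long chains and large groups, so that most items are beyond the direct reach of any guard. We reach them indirectly. To force the choice of an expensive item, we block the cheaper items in its group by choosing their predecessors, which are in turn forced in the same way. A butterfly network keeps these requests from interfering with one another.

Fix integers $L\geq2$ and $N\geq M^2$, where $M=L^L$. A {\em type} is a pair $t=(i,\omega)$ with $i\in[L]$ and $\omega\in[L]^L$. We call $i$ its {\em layer}. Two types belong to the same {\em class} if they have the same layer $i$ and their vectors agree outside coordinate $i$. There are $LM$ types and $M$ classes. The system is built as follows.
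\begin{itemize}
\item For each $\omega\in[L]^L$ there are a variable $I_\omega$ and $N$ chains of length $L$, all guarded by $\neg I_\omega$. The $i$th item of each of these chains has type $(i,\omega)$.
\item For each class $\kappa$ and $j\in[N]$ there are a variable $E_{\kappa j}$ and a group $(\kappa,j)$. The group contains an {\em idle} item, which is a chain by itself, guarded by $\neg E_{\kappa j}$. Groups are ordered by layer, with ties broken in a fixed way.
\item For each type $t$, with class $\kappa$, the $N$ items of type $t$ are placed in the groups $(\kappa,1),\ldots,(\kappa,N)$ by an arbitrary bijection. We write $[t,j]$ for the item placed in $(\kappa,j)$.
\end{itemize}
A choice of these bijections is a {\em wiring}. There are $(N!)^{LM}$ wirings, and everything in this section holds for each of them.

For a type $t=(i,\omega)$ and a set $S\subseteq[N]$, we define a solution $y(t,S)$. For $h=0,\ldots,i$, let
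\[
\Omega_h=\left\{\eta\in[L]^L \;\middle|\; \eta_g<\omega_g \mbox{ for } h<g\leq i,\mbox{ and }\eta_g=\omega_g\mbox{ for all other }g\right\}
\]
For instance, if $L=3$ and $t=(2,231)$, then $\Omega_2=\{231\}$, $\Omega_1=\{211,221\}$ and $\Omega_0=\{111,121\}$. The solution $y(t,S)$ chooses all $N$ items of type $(h,\eta)$ whenever $1\leq h<i$ and $\eta\in\Omega_h$. It also chooses $[t,j]$ for $j\in S$. These items lie in different groups, because the members of $\Omega_h$ agree in coordinate $h$. We make $E_{\kappa j}$ true for exactly these groups, and choose the idle item in all other groups. We make $I_\eta$ true exactly for $\eta\in\Omega_0$. Since $\Omega_{h-1}$ and $\Omega_h$ are disjoint, this is indeed a solution.

We next assign costs. Put $B=4LMN^2$, and for $t=(i,\omega)$ put $W_t=\omega_iB^{L+1-i}$. Let $\sigma$ consist of one permutation $\sigma_t$ of $[N]$ for each type $t$. The {\em $\sigma$-cost} of item $[t,j]$ is $W_t+\sigma_t(j)$, and idle items cost nothing. The total $\sigma$-cost of $y(t,S)$ is
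\begin{equation}
\gamma_t+W_t|S|+\sum_{j\in S}\sigma_t(j) \label{eq:cost}
\end{equation}
where $\gamma_t$ is the cost incurred before the layer of $t$. In those layers each type is chosen either $N$ times or not at all, so $\gamma_t$ depends on neither $\sigma$ nor the wiring.

\begin{lemma}\label{le:cheap}
For every $\sigma$, the solution $y(t,S)$ has the least $\sigma$-cost among solutions with the same values of $I$ and $E$.
\end{lemma}

\begin{proof}
We first check that each group chooses its cheapest item permitted by the guards and by the choices in the preceding layer. This is clear if the item is idle. Otherwise it has type $(h,\eta)$ with $\eta\in\Omega_h$, and the idle item is excluded by its guard. Any other cheaper item has type $(h,\eta')$, where $\eta'$ is obtained by lowering coordinate $h$ of $\eta$. Then $\eta'\in\Omega_{h-1}$. If $h=1$, the item is excluded by its guard. If $h>1$, all items of type $(h-1,\eta')$ are chosen, so it is excluded by its predecessor, whatever the wiring.

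Now take another solution with the same $I$ and $E$, and let $h$ be the first layer in which it differs. Every group that differs in this layer pays at least $B^{L+1-h}-N$ more. The later layers contain at most $MN$ groups, and so can save at most $MN(LB^{L-h}+N)$. The saving is smaller than the increase, by the choice of $B$.
\end{proof}

Define the nonnegative integers
\[
g(t,k)=\gamma_t+W_tk+\binom{k+1}{2},\qquad k=0,\ldots,N
\]
They are less than $B^{L+1}$. With $\lambda=\lceil(L+1)\log_2B\rceil$, add to the system variables $z_l,z'_l,z''_l$ for $0\leq l<\lambda$. We denote them collectively by $z$, and let
\[
\val(z)=\sum_{l}2^l\,(z_l-z'_l-z''_l)
\]
Let $Y$ consist of the solutions $(y,z)$ such that, for some $t$ and $S$, the variables $I$ and $E$ have their values in $y(t,S)$ and $\val(z)=g(t,|S|)$. If in addition $y=y(t,S)$, we call $(y,z)$ a {\em test point} for $(t,S)$. Every pair $(t,S)$ has a test point, and the test points do not depend on $\sigma$.

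\begin{lemma}\label{le:many}
The polytope $\conv Y$ has at least $(N!)^{LM}$ facets.
\end{lemma}

\begin{proof}
Fix $\sigma$. By Lemma~\ref{le:cheap}, (\ref{eq:cost}) and (\ref{eq:CF}), the $\sigma$-cost of $y$ is at least $\val(z)$ throughout $Y$. At a test point for $(t,S)$, the slack of this inequality is
\[
\Delta_\sigma(t,S)=\sum_{j\in S}\sigma_t(j)-\binom{|S|+1}{2}
\]
It vanishes exactly when $S$ is one of the nested sets $\sigma_t^{-1}([k])$, $k=0,\ldots,N$. The face defined by the inequality is thus nonempty and omits a test point. Choose a facet, defined by $f\geq0$, that contains this face and omits a test point.

If $t$ is in layer 1 and $S=\emptyset$, then $g(t,0)=0$. Hence $f$ vanishes at $(y(t,\emptyset),z)$ whenever $\val(z)=0$. Compare $z=0$ with the vectors having supports $\{z_l,z'_l\}$, $\{z_l,z''_l\}$ and $\{z_{l+1},z'_l,z''_l\}$. This shows that the part of $f$ involving $z$ equals $-\mu\val(z)$ for some number $\mu$.

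Now fix any type $t$. The coordinates of $y(t,S)$ are affine functions of the incidence vector of $S$. At a test point, $f$ is therefore an affine function of that vector minus $\mu\binom{|S|+1}{2}$. It follows that $f-\mu\Delta_\sigma(t,S)$ is affine in that vector. It vanishes at the $N+1$ nested sets above, which are affinely independent, and so vanishes for all $S$.

We have shown that $f=\mu\Delta_\sigma$ at all test points, and so $\mu\neq0$. The facet contains the test points for $(t,S)$ exactly when $\Delta_\sigma(t,S)=0$. It therefore determines every $\sigma_t$, and different choices of $\sigma$ give different facets.
\end{proof}

\begin{lemma}\label{le:formula}
The condition on $(I,E,z)$ that defines $Y$ can be written as $\exists U\,\Psi(I,E,z,U)$, where $\Psi$ is a CNF formula of length $O(MN)$ that does not depend on the wiring.
\end{lemma}

\begin{proof}
Represent $t$ by $LM$ indicator bits, of which exactly one must be true, and $S$ by $N$ bits. We verify the condition with Boolean gates of fan-in at most two.

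A bit that depends only on $t$ is a disjunction of indicators and needs $O(LM)$ gates. We compute $O(M+\lambda)$ such bits: the required values of the $I_\eta$, the binary digits of $\gamma_t$ and $W_t$, and two bits for each class $\kappa$. The first of these says whether $\kappa$ contains a type $(h,\eta)$ with $h$ below the layer of $t$ and $\eta\in\Omega_h$. The second says whether $\kappa$ contains $t$. Then $E_{\kappa j}$ must be true exactly when the first bit is true, or the second is true and $j\in S$. This is checked with $O(1)$ gates per group. A tree of adders computes $|S|$ with $O(N)$ gates, and $O(\lambda^2)$ further gates test whether $\val(z)=g(t,|S|)$.

The total is $O(MN+LM(M+\lambda)+\lambda^2)$. This is $O(MN)$, because $L^2\leq M\leq\sqrt N$ and $\lambda=O(L\log N)$. The usual Tseitin encoding, with one variable and $O(1)$ short clauses per gate, gives $\Psi$.
\end{proof}

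\section{Size of the Hierarchy}

We can now prove the main result. The wirings supply the orderings of the coefficients, and the permutations $\sigma$ supply the gaps.

\begin{theorem}\label{th:main}
Let $\delta(k)=\sqrt{\log\log k/\log k}$. There is an absolute constant $C$ such that, for all sufficiently large $d$ and $n$ and every domain $v$,
\[
\phi(d)\geq d^{\,(2-C\delta(d))d}\qquad\mbox{and}\qquad F(H_n(v))\geq n^{(2-C\delta(n))n}
\]
For the standard domain it follows that $\phi(d)=d^{(2+o(1))d}$ and $F(H_n)=n^{(2+o(1))n}$.
\end{theorem}

\begin{proof}
Put $V=(N!)^{LM}$. For each wiring, apply Lemma~\ref{le:aux} to the system of Section~\ref{se:network} and the formula of Lemma~\ref{le:formula}. The resulting system has $LMN+O(MN)$ items and overhead $O(MN)$. By Lemma~\ref{le:many}, its polytope has at least $V-O(MN)$ facets. There is thus an absolute constant $C_1$ such that Lemma~\ref{le:realize} applies whenever $d\geq(L+C_1)MN$. Since a polytope has at least as many facets as any of its faces, we obtain a good permutation $q$ of $[d]$ with $F(P_q)\geq V-O(d)$.

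Different wirings give different permutations. Indeed, the variables, chains and guards do not depend on the wiring, and so neither do the positions of the items. A network item belongs to group $(\kappa,j)$ exactly when its position lies on the same cycle of $q$ as the position of the idle item of that group. Hence $q$ determines the wiring. By Corollary~\ref{co:count}, both $\phi(d)$ and $F(H_{d+6}(v))$ are at least
\begin{equation}
V\left(V-O(d)-2^{d+1}\right) \label{eq:VV}
\end{equation}

Given a large $d$, write $\delta=\delta(d)$ and choose
\[
L=\lceil1/\delta\rceil,\qquad N=\left\lfloor\frac{d}{(L+C_1)M}\right\rfloor
\]
Then $\log M=L\log L=O(\delta\log d)$. Consequently $N\geq M^2$, and
\[
\log N\geq(1-O(\delta))\log d,\qquad LMN\geq(1-O(\delta))d
\]
Since $N!\geq(N/3)^N$, this gives $V\geq d^{(1-O(\delta))d}$. The quantity (\ref{eq:VV}) is therefore at least $V^2/2\geq d^{(2-O(\delta))d}$. This is the bound on $\phi(d)$, and setting $d=n-6$ gives the bound on $F(H_n(v))$. Theorem~\ref{th:upper} provides the matching upper bounds.
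\end{proof}

One consequence is that the hierarchy must be carried almost to level $n$ before its families can account for an appreciable share of the facets.

\begin{corollary}
For fixed $0<\epsilon<1$, the families on levels $d\leq(1-\epsilon)n$ define at most a fraction $n^{-(2\epsilon-o(1))n}$ of the facets of $H_n$.
\end{corollary}

\begin{proof}
Each family gives at most one facet for each set $R\subseteq[n]$. By Theorem~\ref{th:upper}, these levels give at most $n^{2(1-\epsilon)n}2^{O(n)}$ facets in all. Now divide by the bound of Theorem~\ref{th:main}.
\end{proof}

\section{Extended Formulations}

A large set of inequalities can sometimes be enforced by a small system in additional variables. We show that this is not the case here. A {\em linear extension} of a convex set is a polyhedron that has the set as an affine image, and its size is the number of inequalities. A {\em semidefinite extension} uses instead an affine section of the positive semidefinite cone, and its size is the order of the matrices. The least size of an extension is the linear or semidefinite {\em extension complexity}. Neither increases under affine maps or under intersection with an affine subspace.

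We use the following result of Pelleriti and Pokutta \cite[Main Theorem~4]{PP}, which improves the linear bound $2^{\Omega(N/\log N)}$ of G\"o\"os, Jain and Watson \cite{GJW}. There are constants $D$ and $c_0>0$ such that, for all large $N$, some graph with $N$ vertices and maximum degree at most $D$ has a stable set polytope whose linear and semidefinite extension complexities are at least $2^{c_0N}$.

\begin{theorem}\label{th:xc}
The following hold for both linear and semidefinite extension complexity.
\begin{enumerate}
\item[(a)] The extension complexity of $H_n(v)$ is $2^{\Theta(n)}$, uniformly over all domains $v$.
\item[(b)] Let $n\geq d+6$. A convex set that contains $H_n$ and satisfies the inequalities (\ref{eq:family}) of all families on level $d$ has extension complexity $2^{\Omega(d)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a graph as above. Form a selection system with a variable $X_i$ for each vertex and a group of two items for each edge $ij$. The two items are chains by themselves, guarded by $\neg X_i$ and $\neg X_j$. The polytope of this system projects onto the stable set polytope, and the number of items and the overhead are $O(N)$. Lemma~\ref{le:realize}, with $N$ proportional to $d$, gives a good permutation $q$ of $[d]$ for which $P_q$ has extension complexity $2^{\Omega(d)}$.

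Take $r=2$ in Section~\ref{se:trees}. By Lemma~\ref{le:face}, $P_q$ is the image under $s$ of the face of $H_n(v)$ on which $\sum_ks_k(x)=c$. Setting $d=n-6$ proves the lower bound in (a). For the upper bound, the dynamic program of Held and Karp \cite{HK} represents circuits as source--sink paths in an acyclic network with $O(n^22^n)$ arcs. The polytope of unit flows in this network is a linear extension of $H_n(v)$.

For (b), let $H'$ be the given set. Intersect $s(H')$ with the affine hull of $P_q$ and with the spanning tree polytope of $\Gamma_q$. The intersection contains $P_q$. It satisfies the inequalities for the rank facets of $P_q$, and by Theorem~\ref{th:lift} and the proof of Corollary~\ref{co:count} it satisfies inequalities for all the other facets. It therefore equals $P_q$. The spanning tree polytope has a linear extension of size polynomial in $d$ \cite{Mar}, and the claim follows.
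\end{proof}

Thus a relaxation of $H_n$ whose size is polynomial in $n$ can enforce a level $d\leq n-6$ in full only if $d=O(\log n)$.

\section{Dense Inequalities}

We have used Theorem~\ref{th:GH}(c) up to its limit $|J|=n-4$. Gen\c{c}-Kaya and Hooker conjecture in \cite[Section~5]{GH} that their facet conditions remain valid for $|J|>n-4$. The following example shows that the limit is sharp.

\begin{theorem}\label{th:dense}
Let $p\in\{n-3,n-2\}$ with $p\geq4$, and let $J=\{2,\ldots,p+1\}$. For every domain $v$, the inequality
\[
\sum_{j\in J}x_j\geq v_1+\cdots+v_p
\]
is valid and is tight at $|J|$ affinely independent $J$-circuits, but it does not define a facet of $H_n(v)$.
\end{theorem}

\begin{proof}
The inequality is valid because the variables take distinct values. A tight $J$-circuit uses the values $v_1,\ldots,v_p$, and so is a path from $p+1$ to 1 through all of $2,\ldots,p$. Identifying the two ends, we see that the tight $J$-circuits are those for which $(x_{p+1},x_2,\ldots,x_p)$ is a circuit on $p$ vertices. By Theorem~\ref{th:GH}(a), they span dimension $p-1=|J|-1$.

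Such a path is completed to a circuit by a path from 1 to $p+1$ through the vertices $p+2,\ldots,n$. There is one completion if $p=n-2$ and there are two if $p=n-3$, and they do not depend on the first path. The face is therefore a product of $H_p(v_1,\ldots,v_p)$ with a point or a segment, respectively. Its dimension is $n-3$ in both cases, whereas facets have dimension $n-2$.
\end{proof}

For example, $x_2+x_3+x_4+x_5\geq10$ defines a four-dimensional prism in the six-dimensional polytope $H_7$.

\section{Conclusions and Future Research}

We determined the growth of the facet hierarchy of the hamiltonian circuit polytope, and its total number of facets, up to a factor $1+o(1)$ in the exponent. Both are as large as the volume bound allows. We also showed that additional variables cannot reduce level $d$ to subexponential size, and that the facet criterion fails as soon as it is extended to $n-3$ variables.

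Two questions remain. Our bounds on $\log F(H_n)$ differ by $O(n\sqrt{\log n\log\log n})$, and we do not know the true second-order term. In addition, our upper bound relies on integrality, while the lower bound holds for all domains. It would be interesting to know whether a suitably chosen domain can raise the exponent above 2.

\begin{thebibliography}{99}

\bibitem{BP} I. B\'ar\'any and A. P\'or. On 0-1 polytopes with many facets. {\em Advances in Mathematics}, 161:209--228, 2001.

\bibitem{BS} L. J. Billera and A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. {\em Combinatorica}, 16:175--188, 1996.

\bibitem{BDDVW} R. E. Burkard, V. G. Deineko, R. van Dal, J. A. A. van der Veen, and G. J. Woeginger. Well-solvable special cases of the traveling salesman problem: A survey. {\em SIAM Review}, 40:496--546, 1998.

\bibitem{CF} F. Castillo and L. Ferroni. Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247, 2026.

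\bibitem{GH} L. Gen\c{c}-Kaya and J. N. Hooker. The hamiltonian circuit polytope. arXiv:1812.02235, 2018.

\bibitem{GG} P. C. Gilmore and R. E. Gomory. Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. {\em Operations Research}, 12:655--679, 1964.

\bibitem{GLS} P. C. Gilmore, E. L. Lawler, and D. B. Shmoys. Well-solved special cases. In {\em The Traveling Salesman Problem}, pages 87--143. Wiley, 1985.

\bibitem{Goe} M. X. Goemans. Smallest compact formulation for the permutahedron. {\em Mathematical Programming}, 153:5--11, 2015.

\bibitem{GJW} M. G\"o\"os, R. Jain, and T. Watson. Extension complexity of independent set polytopes. {\em SIAM Journal on Computing}, 47:241--269, 2018.

\bibitem{HK} M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. {\em Journal of SIAM}, 10:196--210, 1962.

\bibitem{Mar} R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. {\em Operations Research Letters}, 10:119--128, 1991.

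\bibitem{PP} N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem{Sar} V. I. Sarvanov. On the complexity of minimizing a linear form on a set of cyclic permutations (in Russian). {\em Doklady Akademii Nauk SSSR}, 253, 1980.

\bibitem{Tov} C. A. Tovey. A simplified NP-complete satisfiability problem. {\em Discrete Applied Mathematics}, 8:85--89, 1984.

\bibitem{Zie} G. M. Ziegler. Lectures on 0/1-polytopes. In {\em Polytopes: Combinatorics and Computation}, pages 1--41. Birkh\"auser, 2000.

\end{thebibliography}

\end{document}
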